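# Limits to the GARCH approximation of asymmetric COGARCH processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The GJR-COGARCH is a limit in probability, in the Skorokhod topology, of discrete-time GJR-GARCH processes. We ask how fast this convergence can be on a deterministic grid of $n$ points. Consider symmetric pure-jump drivers of unit variance whose jumps larger than $x$ have intensity $O(x^{-\alpha})$, where $0<\alpha<2$. For independent innovations, the best rate in the worst case over this class is $n^{-\min\{1,\,4/(3\alpha+2)\}}$, up to a factor $\log^2 n$. The upper bound uses an anticipating coupling. For $\alpha>2/3$ the lower bound is proved for Lévy measures with gaps. With dependent innovations the exponent becomes $\min\{1,1/\alpha\}$. The first jump approximation has exponent at most $(2-\alpha)/(4\alpha)$ when the intensity has exact order $x^{-\alpha}$.

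## 1 Introduction

The COGARCH process was introduced in 2004 by Klüppelberg, Lindner and Maller [13]. Kallsen and Vesenmayer [12] obtained it as a weak limit of GARCH processes. Maller, Müller and Szimayer [15] built the GARCH innovations from the first large jump of the driving Lévy process in each grid cell, and proved convergence in probability in the Skorokhod distance. Related convergence theorems are in [2, 9, 16]. The statistical equivalence of the two models is studied in [5].

Behme, Klüppelberg and Mayr [4, Thm. 4.1] carried the first jump approximation over to the asymmetric GJR-COGARCH. On a grid with steps $\Delta t_i$, their approximating process has the form

$$G_{i,n}=G_{i-1,n}+\sigma_{i-1,n}\xi_i,\qquad \sigma_{i,n}^2=\theta\Delta t_i+e^{-\eta\Delta t_i}\big(1+\varphi h(\xi_i)\big)\sigma^2_{i-1,n},\tag{1.1}$$

where $h(y)=(|y|-\gamma y)^2$ and the innovations $\xi_i$ are independent. Their theorem gives no rate.

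Rates are known for neighbouring problems. Szimayer and Maller [17] bound the error of first jump approximations of the Lévy process itself. Jacod [10] and Fournier [7] analyse Euler schemes at the grid points. Dereich [6] approximates whole paths on a random grid that contains the times of the large jumps. Lower bounds for couplings of two Lévy processes are given in [8]. A GARCH process has to reproduce the whole path with independent innovations at fixed times, and we know of no earlier lower bound or optimal rate for this problem.

We determine how far [4, Thm. 4.1] can be improved by any choice of grid, parameters, innovations and coupling. Let the driver be symmetric and pure-jump with unit variance. Suppose that its jumps larger than $x$ have intensity of order $x^{-\alpha}$ as $x\downarrow0$, with $0<\alpha<2$. We obtain the following exponents $r$ for the error $n^{-r}$, up to a factor $\log^2n$.

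| Approximation | Exponent | Value at $\alpha=1$ |
|---|---|---|
| first jump scheme of [4, 15] | at most $(2-\alpha)/(4\alpha)$ | at most $1/4$ |
| best scheme with independent innovations, worst-case driver | $\min\{1,4/(3\alpha+2)\}$ | $4/5$ |
| best scheme with dependent innovations | $\min\{1,1/\alpha\}$ | $1$ |

The exponent in the second row is attained for every such driver. For $\alpha>2/3$ we prove its optimality when the Lévy measure has gaps, for instance when the jump sizes are dyadic. Our couplings use the future of the driver.

The idea behind the exponent $4/(3\alpha+2)$ is as follows. To reach accuracy $\varepsilon$, a scheme must reproduce about $\lambda=\varepsilon^{-\alpha}$ jumps. Their times form a Poisson process, whereas independent innovations produce a Bernoulli process, whose counts have a variance smaller by the factor $1-\lambda/n$. This deficit is classical in Poisson approximation [3]. We show that hiding it requires moving points by $\lambda^{3/2}/n^2$, and that this suffices up to a logarithm. Equating this distance with $\varepsilon$ gives the exponent.

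Section 2 fixes the setting and collects stability properties of the volatility. Section 3 contains the lower bounds, and Section 4 constructs approximations that attain them up to logarithms.

## 2 The GJR-COGARCH and its discretisations

We work on $[0,1]$. Let $L$ be a symmetric pure-jump Lévy process with Lévy measure $\nu$ and $\int y^2\nu(dy)=1$. Fix $\theta,\eta,\varphi>0$ and $\gamma\in[0,1)$. Let $\sigma_0^2$ be independent of $L$ and bounded below by a positive constant. This includes the stationary case, where $\sigma_0^2\ge\theta/\eta$. Put $g=\log(1+\varphi h)$ and $H_t=\sum_{s\le t}g(\Delta L_s)$. By [4, Section 2], the GJR-COGARCH is

$$G_t=\int_0^t\sigma_{s-}\,dL_s,\qquad \sigma_t^2=e^{-X_t}\Big(\sigma_0^2+\theta\int_0^te^{X_s}ds\Big),\qquad X_t=\eta t-H_t.\tag{2.1}$$

An *$n$-step scheme* is a pair $(\sigma_n^2,G_n)$ of càdlàg step processes, with $\sigma_n>0$, that jump only at deterministic times $0<t_1<\dots<t_n\le1$. It is defined on the same space as $(L,\sigma_0)$, and the joint law is arbitrary. Its *innovations* are $\xi_i=\Delta G_n(t_i)/\sigma_n(t_i-)$, and we write $L^n_t=\sum_{t_i\le t}\xi_i$. No recursion is imposed.

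The recursion (1.1), started at $(\sigma_0^2,0)$ and held constant on each $[t_i,t_{i+1})$, is such a scheme. In [4, 15] the embedding is shifted by one cell, which does not affect our lower bounds.

Let $\|\cdot\|$ be the supremum norm and $\Lambda$ the set of increasing homeomorphisms of $[0,1]$. The error of a scheme is the Skorokhod distance

$$\rho_n=\inf_{\tau\in\Lambda}\big\{\|(\sigma_n^2,G_n)-(\sigma^2,G)\circ\tau\|+\|\tau-\mathrm{id}\|\big\}.$$

Write $\bar\nu(x)=\nu(|y|>x)$ and $v(x)=\int_{|y|\le x}y^2\nu(dy)$. We use three conditions.

- **(U$_\alpha$)** $\limsup_{x\downarrow0}x^\alpha\bar\nu(x)<\infty$.
- **(L$_\alpha$)** $\liminf_{x\downarrow0}x^\alpha\bar\nu(x)>0$.
- **(Gap)** There are $b>0$ and $x_k\downarrow0$ with $\sup_kx_k/x_{k+1}<\infty$ and $\nu(x_k<|y|\le(1+2b)x_k)\to0$.

Condition (U$_2$) always holds. For $\alpha\in(0,2)$, all three conditions hold for

$$\nu=c\sum_{k\ge0}2^{k\alpha}(\delta_{2^{-k}}+\delta_{-2^{-k}}).\tag{2.2}$$

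They still hold if each atom is spread smoothly over the sizes $[2^{-k},1.1\cdot2^{-k}]$ and a normal density is added before normalising. Thus $\nu$ may have a smooth positive density on $\mathbb R\setminus\{0\}$.

Constants $c,C$ do not depend on $n$ and may change from line to line. For any nondecreasing càdlàg $H$ with $H_0=0$, let $\sigma[H]$ be the volatility given by (2.1). We write $C_H$ for quantities that stay bounded when $\sigma_0^2$ and $H_1$ do.

**Lemma 2.1.** (a) We have $e^{-\eta}\sigma_0^2\le\sigma[H]^2\le C_H$, and the total variation of $\sigma[H]$ is at most $C_H$.

(b) If $\|H-H'\|\le1$, then $\|\sigma[H]-\sigma[H']\|\le C_H\|H-H'\|$.

(c) Let $\sigma_n$ be given by (1.1) with $t_i=i/n$, and put $H^n_t=\sum_{i\le nt}g(\xi_i)$. If $\tau\in\Lambda$ and $d:=\|H^n-H\circ\tau\|+\|\tau-\mathrm{id}\|+1/n\le1$, then $\|\sigma_n-\sigma[H]\circ\tau\|\le C_Hd$.

*Proof.* Parts (a) and (b) follow from (2.1), since $-H_1\le X\le\eta$ and $e^{\eta t}\sigma[H]_t^2$ is nondecreasing. For (c), put $X^n_i=\eta i/n-H^n_{i/n}$. Solving (1.1) gives

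$$\sigma_{i,n}^2=e^{-X_i^n}\Big(\sigma_0^2+\frac\theta n\sum_{j\le i}e^{X^n_j}\Big).$$

For $i=\lfloor nt\rfloor$ we have $|X_i^n-X_{\tau(t)}|\le Cd$ and $|i/n-\tau(t)|\le d$. Extend $H$ constantly outside $[0,1]$. For $s\in((j-1)/n,j/n]$,

$$|X^n_j-X_s|\le Cd+H_{s+d}-H_{s-d}.$$

Since $\int_0^1(H_{s+d}-H_{s-d})\,ds\le2dH_1$, the Riemann sum is within $C_Hd$ of $\theta\int_0^{\tau(t)}e^{X_s}ds$. This proves the bound for the squares, and (a) transfers it to the roots. ∎

We shall use the following consequence of Lenglart's inequality [11, I.3.30]. If locally square integrable martingales $M^n$ start at zero and satisfy $\langle M^n\rangle_1=O_P(b_n^2)$, then $\|M^n\|=O_P(b_n)$.

For a threshold $x\in(0,1]$, let $R$ be the martingale formed by the jumps of $L$ of modulus at most $x$. Define

$$\bar H_t=\sum_{s\le t}g(\Delta L_s)1_{\{|\Delta L_s|>x\}}+\varphi(1+\gamma^2)v(x)t,\qquad\bar\sigma=\sigma[\bar H],\qquad\bar G=\int\bar\sigma_-\,dL.$$

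Then $\bar\sigma$ depends only on $\sigma_0$ and the jumps larger than $x$. Moreover, $\bar H_1\le H_1+2\varphi$.

**Lemma 2.2.** As $x\to0$, $\|\sigma-\bar\sigma\|+\|G-\bar G\|=O_P(x)$.

*Proof.* We have $g(y)\le Cy^2$ and $|g(y)-\varphi h(y)|\le Cy^4$. By symmetry, $\int_{|y|\le x}h\,d\nu=(1+\gamma^2)v(x)$. So $H-\bar H$ is a martingale with variance $O(x^2)$ plus a drift of size $O(x^2)$. Lemma 2.1(b) gives the bound for $\sigma-\bar\sigma$. Finally, $\langle G-\bar G\rangle_1\le\|\sigma-\bar\sigma\|^2$. ∎

## 3 Lower bounds

### 3.1 The first jump approximation

The scheme of [4, 15] is a function of $\sigma_0$ and of the jumps of $L$ that exceed a threshold $m_n\downarrow0$. The mesh times $\bar\nu(m_n)^2$ is required to tend to zero. On a grid with $n$ cells this forces $\bar\nu(m_n)^2=o(n)$.

**Proposition 3.1.** Let $m_n\to0$ and $v(m_n)/m_n^2\to\infty$. Suppose that $G_n(1)$ is a function of $\sigma_0$ and the jumps of modulus greater than $m_n$. Then $\rho_n/\sqrt{v(m_n)}\to\infty$ along no subsequence is excluded, but $P(\rho_n<\varepsilon_n)\to0$ whenever $\varepsilon_n=o(\sqrt{v(m_n)})$. In particular, under (U$_\alpha$) and (L$_\alpha$) with $\alpha\in(0,2)$, the first jump scheme satisfies $n^{(2-\alpha)/(4\alpha)}\rho_n\to\infty$ in probability.

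*Proof.* Time changes fix the point $1$, so $\rho_n\ge|G_n(1)-G_1|$. Take $x=m_n$ and condition on $\sigma_0$ and the jumps larger than $x$. Then $\bar G_1-G_n(1)$ is a constant plus $\int_0^1\bar\sigma_-dR$. This integral is infinitely divisible, has variance at least $cv(x)$, and has its Lévy measure on $[-x\|\bar\sigma\|,x\|\bar\sigma\|]$.

By the Berry–Esseen theorem, the conditional probability of $|\bar G_1-G_n(1)|\le u$ is at most $C(u+x\|\bar\sigma\|)/\sqrt{v(x)}$. Choose $u=u_n$ with $\varepsilon_n+m_n=o(u_n)$ and $u_n=o(\sqrt{v(m_n)})$. Lemma 2.2 now gives $P(\rho_n<\varepsilon_n)\to0$.

Under (U$_\alpha$) and (L$_\alpha$), for a large fixed $K$ and all small $x$,

$$v(x)\ge(x/K)^2\big(\bar\nu(x/K)-\bar\nu(x)\big)\ge cx^{2-\alpha}.$$

Also, $\bar\nu(m_n)^2=o(n)$ implies $m_nn^{1/(2\alpha)}\to\infty$. The last claim follows. ∎

### 3.2 Poisson points cannot be matched closely to independent grid points

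Call two finite subsets of $[0,1]$ *$\varepsilon$-matched* if some bijection between them moves no point by more than $\varepsilon$.

**Proposition 3.2.** Let $N$ be a Poisson process on $[0,1]$ with rate $\lambda=\lambda_n\le n$, where $\lambda^3/n^2\to\infty$. Let $N'$ contain the deterministic points $t_1,\dots,t_n$ independently, with arbitrary probabilities $p_1,\dots,p_n$. If $\varepsilon=\varepsilon_n=o(\lambda^{3/2}/n^2)$, then under any coupling

$$P(N\text{ and }N'\text{ are }\varepsilon\text{-matched})\to0.$$

*Proof.* Call the event $\mathcal M$, and suppose that $P(\mathcal M)$ is bounded away from zero along a subsequence. Put $q=\lambda/n$. We have $\lambda q^2\to\infty$ and $\varepsilon\sqrt\lambda/q^2\to0$, so we can choose integers $B=B_n$ with

$$Bq^2\to\infty,\qquad B\le\lambda,\qquad\varepsilon B\sqrt\lambda\to0.\tag{3.1}$$

For $j=1,\dots,B$ let $\phi_j(t)=(\min\{Bt-j+1,\,j-Bt\})^+$, and let $w=\sum_j\phi_j^2$. These functions are $B$-Lipschitz with values in $[0,1]$. The sets $\{\phi_j>0\}$ are disjoint, and $\int_0^1w=1/12$.

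Write $Nf=\sum_{t\in N}f(t)$. The vectors $U=(N\phi_j)_j$ and $U'=(N'\phi_j)_j$ each have independent coordinates. Denote their means by $u$ and $u'$, and the Euclidean norm by $|\cdot|$.

*Step 1: consequences of a matching.* Let $N_j$ count the points of $N$ in $[(j-2)/B,(j+1)/B]$. Then $E\sum_jN_j^2\le12\lambda^2/B$. On $\mathcal M$ we have $|U_j-U'_j|\le\varepsilon BN_j$ and $|Nw-N'w|\le\varepsilon B\,\#N$. By (3.1),

$$1_{\mathcal M}|U-U'|=o_P\big(\sqrt{\lambda/B}\big),\qquad1_{\mathcal M}|Nw-N'w|=o_P(\sqrt\lambda).\tag{3.2}$$

*Step 2: the variance deficit.* Put $a=E[Nw]=\lambda/12$ and $a'=E[N'w]=\sum_ip_iw(t_i)$. The variances of $Nw$ and $N'w$ are at most $a$ and $a'$. Since $P(\mathcal M)$ stays positive, (3.2) and Chebyshev's inequality give $|a-a'|\le C(\sqrt\lambda+\sqrt{a'})$. Hence $a'=a+O(\sqrt\lambda)$.

We have $E|U-u|^2=a$. By the Cauchy–Schwarz inequality, $a'^2\le n\sum_ip_i^2w(t_i)$. Since $\sqrt\lambda=o(\lambda q)$, it follows that

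$$E|U'-u'|^2=a'-\sum_ip_i^2w(t_i)\le a'-\frac{a'^2}n=a-(1+o(1))\frac{\lambda q}{144}.\tag{3.3}$$

*Step 3: concentration.* Both $|U-u|$ and $|U'-u'|$ are $O_P(\sqrt\lambda)$. Using (3.2) and the lower bound on $P(\mathcal M)$ again, we get $|u-u'|=O(\sqrt\lambda)$. As $|u|=\lambda/(4\sqrt B)$ and $B\le\lambda$, this gives $|u'|=O(\lambda/\sqrt B)$.

A sum of independent $[0,1]$-valued variables with total mean $\mu$ has fourth central moment at most $\mu+3\mu^2$. The same holds for a Poisson integral of a $[0,1]$-valued function. Therefore

$$\operatorname{var}\big(|U'-u'|^2\big)\le\sqrt B\,|u'|+3|u'|^2=O(\lambda^2/B)=o(\lambda^2q^2),$$

and likewise $\operatorname{var}(|U-u|^2)=o(\lambda^2q^2)$.

*Step 4: contradiction.* By (3.2), (3.3), Step 3 and the triangle inequality, on $\mathcal M$ we have

$$|U-u'|^2\le a-\lambda q/144+o_P(\lambda q).$$

Now let $e$ be a unit vector such that $u-u'$ is a multiple of $e$. Then

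$$|U-u'|^2\ge|U-u|^2-\langle U-u,e\rangle^2=a+o_P(\lambda q),$$

because $E\langle U-u,e\rangle^2=a/B=o(\lambda q)$. The two bounds force $P(\mathcal M)\to0$ along the subsequence, a contradiction. ∎

### 3.3 Arbitrary schemes

We can now prove the main lower bound.

**Theorem 3.3.** For any sequence of $n$-step schemes, $P(\rho_n<\varepsilon_n)\to0$ in each of the following cases.

(a) The measure $\nu$ is infinite and $\varepsilon_n=o(1/n)$.

(b) Condition (L$_\alpha$) holds and $\varepsilon_n=o(n^{-1/\alpha})$.

(c) Conditions (U$_\alpha$), (L$_\alpha$) and (Gap) hold with $\alpha\in(2/3,2)$, the innovations of each scheme are independent, and $\varepsilon_n=o(n^{-4/(3\alpha+2)})$.

*Proof.* On $\{\rho_n<\varepsilon_n\}$, choose $\tau\in\Lambda$ for which the expression defining $\rho_n$ is less than $\varepsilon_n$. For all $t$,

$$\sigma_n(t-)\big(\Delta L^n_t-\Delta L_{\tau(t)}\big)=\big(\Delta G_n(t)-\Delta G_{\tau(t)}\big)+\big(\sigma_{\tau(t)-}-\sigma_n(t-)\big)\Delta L_{\tau(t)}.$$

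Since $\sigma$ is bounded below by a positive constant, for large $n$ this yields

$$\|\tau-\mathrm{id}\|<\varepsilon_n,\qquad\sup_t|\Delta L^n_t-\Delta L_{\tau(t)}|\le\Gamma\varepsilon_n,\qquad\Gamma:=C\big(1+\sup_t|\Delta L_t|\big).\tag{3.4}$$

(a) Fix $x>0$. If $\Gamma\varepsilon_n<x$, then by (3.4) every jump of $L$ larger than $x$ occurs within $\varepsilon_n$ of a grid point. The probability that some such jump occurs this close to the grid is at most $2n\varepsilon_n\bar\nu(x)\to0$. Hence $\limsup_nP(\rho_n<\varepsilon_n)\le e^{-\bar\nu(x)}$. Let $x\downarrow0$.

(b) Take $x=cn^{-1/\alpha}$, with $c$ so small that $\bar\nu(x)\ge2n$ for large $n$. With probability tending to one, $\Gamma\varepsilon_n<x$ and $L$ has more than $n$ jumps larger than $x$. Under (3.4), each of them would need its own grid point.

(c) Put $\kappa=4/(3\alpha+2)$, and choose $x\asymp n^{-\kappa}$ from the sequence in (Gap). Let

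$$N=\{t:|\Delta L_t|>x\},\qquad N'=\{t_i:|\xi_i|>(1+b)x\}.$$

With probability tending to one, $\Gamma\varepsilon_n<bx$ and no jump of $L$ has modulus in $(x,(1+2b)x]$. On this event, (3.4) implies $\tau(N')=N$, so the two sets are $\varepsilon_n$-matched.

The rate of $N$ is $\lambda\asymp n^{\alpha\kappa}$, where $2/3<\alpha\kappa<1$. Moreover, $\lambda^{3/2}/n^2\asymp n^{-\kappa}$. Proposition 3.2 completes the proof. ∎

## 4 Attaining the lower bounds

From now on $t_i=i/n$. Following [1, 6, 7], we replace the small jumps by Gaussian noise. We then give each large jump its own grid point and couple the Gaussian part along the resulting time change.

### 4.1 Two couplings

Let $1\le\lambda=\lambda_n\le n$. A *matching with rate $\lambda$ and displacement $d_n$* consists of a Poisson process $N$ with rate $\lambda$, a random set $N'\subset\{1/n,\dots,1\}$ and a random $\tau\in\Lambda$. We require that, with probability tending to one, $\tau(N')=N$, $\|\tau-\mathrm{id}\|\le d_n$ and

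$$\big|\sqrt{|\tau(I)|}-\sqrt{|I|}\big|\le s:=C\sqrt{(\log n)/\lambda}\quad\text{for all intervals }I\subset[0,1].\tag{4.1}$$

**Lemma 4.1.** (a) If $n^{2/3}\le\lambda=o(n)$, there is a matching with $d_n=C\lambda^{3/2}n^{-2}\log n$ in which $N'$ contains each grid point independently with probability $q=\lambda/n$.

(b) For $\lambda=n/2$ there is a matching with $d_n=C(\log n)/n$.

*Proof.* Let $M$ be either $N$ or the Bernoulli set in (a). With probability tending to one,

$$\big|\sqrt{\#(M\cap I)}-\sqrt{\lambda|I|}\big|\le C\sqrt{\log n}\quad\text{for all intervals }I.\tag{4.2}$$

For the intervals $(i/n,j/n]$ this follows from Bernstein's inequality and a union bound. A general interval is sandwiched between two of these, and $\lambda/n\le1$.

In both parts we construct sets $N=\{T_1<T_2<\dots\}$ and $N'=\{T'_1<T_2'<\dots\}$. With probability tending to one they will have equal size, with $1\notin N'$ and $\max_k|T_k-T'_k|\le d_n$. On that event $\tau$ is the piecewise linear map with $\tau(T_k')=T_k$, and otherwise $\tau=\mathrm{id}$.

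(a) Split the $n$ cells into $B=\lceil1/(q^2\log n)\rceil$ consecutive blocks whose sizes differ by at most one. In a block of $\ell$ cells, the two counts have laws $\mathrm{Bin}(\ell,q)$ and $\mathrm{Po}(\ell q)$. By [14, Thm. 1], their relative entropy satisfies

$$D\big(\mathrm{Bin}(\ell,q)\,\|\,\mathrm{Po}(\ell q)\big)\le q^2/(1-q).$$

Since $Bq^2\to0$, Pinsker's inequality gives a coupling under which all $B$ pairs of counts agree with probability tending to one.

We have $\ell\ge cn^{1/3}$, $\ell q\le2\lambda q^2\log n$ and $\lambda q^2\ge1$. So by (4.2), with probability tending to one, every block count $K$ satisfies

$$K\le\ell/2,\qquad K\le C\lambda q^2\log n.\tag{4.3}$$

If the counts disagree or (4.3) fails, place the points of the two sets independently, according to their conditional laws.

Otherwise, rescale each block to $(0,\ell]$ and draw independent uniform variables $V_1,\dots,V_K$ on $(0,1)$. The Poisson points are $\ell V_1,\dots,\ell V_K$. Successively, let $c_k$ be the $\lceil(\ell-k+1)V_k\rceil$-th smallest element of $\{1,\dots,\ell\}\setminus\{c_1,\dots,c_{k-1}\}$. The $c_k$ form a uniform sample without replacement, so they have the conditional law required of $N'$.

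With $F_k(c)=\#\{j<k:c_j\le c\}$ we have

$$c_k=\lceil(\ell-k+1)V_k\rceil+F_k(c_k).$$

By Hoeffding's inequality for sampling without replacement, $|F_k(c)-(k-1)c/\ell|\le\sqrt{2K\log n}$ except with probability $2n^{-4}$. There are at most $n^2$ pairs $(k,c)$ in all blocks together. So, with probability tending to one, in every block and for every $k$,

$$\Big(1-\frac{k-1}\ell\Big)|c_k-\ell V_k|\le1+\sqrt{2K\log n}.$$

By (4.3), each point moves by at most $Cq\sqrt\lambda\,(\log n)/n=d_n$ in the original time scale. Matching the points in increasing order does not increase the largest displacement. Also, $P(1\in N')=q\to0$. Finally, $\tau$ maps $N'\cap I$ onto $N\cap\tau(I)$, so (4.2) for both sets gives (4.1).

(b) By (4.2), with probability tending to one, $K:=\#N<n$ and $\#(N\cap I)\le n|I|+C\log n$ for all $I$. Off this event take $N'=\emptyset$. On it, put

$$nT'_k=\min\Big\{n-1-K+k,\ \max_{j\le k}\big(\lceil nT_j\rceil+k-j\big)\Big\}.$$

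These are strictly increasing integers in $\{1,\dots,n-1\}$. The first entry of the minimum is at least $nT_k-C\log n$, and the second lies in $[nT_k,nT_k+C\log n]$. Hence $|T_k'-T_k|\le C(\log n)/n$. The left side of (4.1) is then at most $\sqrt{2d_n}$, which is of the required order. ∎

The next lemma applies Lévy's midpoint construction on two different clocks.

**Lemma 4.2.** Let $W$ be a Brownian motion and let $\tau\in\Lambda$ be deterministic. There is a Brownian motion $W'$, which is a measurable function of $(W,\tau)$, such that uniformly over all $\tau$ satisfying (4.1),

$$\sup_t|W'_{\lfloor nt\rfloor/n}-W_{\tau(t)}|=O_P(\lambda^{-1/2}\log^2n).$$

*Proof.* Consider a dyadic interval $I=[l,r]$ with midpoint $m$. Put $a_0=\tau(m)-\tau(l)$, $a_1=\tau(r)-\tau(m)$ and $a=a_0+a_1$. Define $\zeta_I$ by

$$W_{\tau(m)}=\frac{a_1W_{\tau(l)}+a_0W_{\tau(r)}}a+\sqrt{\frac{a_0a_1}a}\,\zeta_I.$$

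The variables $W_1$ and $(\zeta_I)_I$ are independent and standard normal. So the rules $W'_0=0$, $W_1'=W_1$ and

$$W'_m=\tfrac12(W'_l+W_r')+\tfrac12\sqrt{|I|}\,\zeta_I$$

define a Brownian motion. The difference $D=W\circ\tau-W'$ vanishes at $0$ and $1$, and

$$D_m-\frac{D_l+D_r}2=\frac{a_0-a_1}{2a}\big(W_{\tau(r)}-W_{\tau(l)}\big)+\Big(\sqrt{\frac{a_0a_1}a}-\frac{\sqrt{|I|}}2\Big)\zeta_I.\tag{4.4}$$

By (4.1), both $\sqrt{a_0}$ and $\sqrt{a_1}$ are within $s$ of $\sqrt{|I|/2}$. The first term on the right therefore has standard deviation at most $|\sqrt{a_0}-\sqrt{a_1}|/\sqrt2\le\sqrt2s$. The second has standard deviation at most $\sqrt2s$ as well, because $(y,z)\mapsto yz/\sqrt{y^2+z^2}$ is $1$-Lipschitz.

There are at most $2n$ dyadic intervals longer than $1/n$. The maximum modulus of the centred Gaussian variables (4.4) over these intervals is $O_P(s\sqrt{\log n})$. Summing over $\lceil\log_2n\rceil$ levels gives $\max|D|=O_P(s\log^{3/2}n)$ on a dyadic grid of mesh at most $1/n$. This is the claimed order.

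By (4.1), an interval of length at most $1/n$ has a $\tau$-image of length $O((\log n)/\lambda)$. By Lévy's modulus of continuity, $W'$ and $W\circ\tau$ oscillate by $O_P(\lambda^{-1/2}\log n)$, uniformly over such intervals. ∎

### 4.2 The approximating GJR-GARCH process

We use the Komlós–Major–Tusnády coupling in the form that Dereich [6, Thm. 6.1] derived from Zaitsev's theorem. There are absolute constants $c_1,c_2>0$ with the following property. A centred pure-jump Lévy process $R$ on $[0,1]$, with jumps bounded by $x$ and $\operatorname{var}R_1=v$, can be coupled with a Brownian motion $W$ so that

$$E\exp\big(c_1\|R-\sqrt v\,W\|/x\big)\le\max\{v/x^2,e\}^{c_2}.\tag{4.5}$$

Put $\psi(x)=\bar\nu(x)+v(x)/x^2$. Suppose we are given a matching with rate $\lambda$ and a threshold $x$ with $\psi(x)\le\lambda$. Write $v=v(x)$ and $\mathcal T=\sigma(N,N',\tau)$. Take the following objects independent of each other and of $\mathcal T$:

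- the initial value $\sigma_0$;
- a pair $(R,W)$ as in (4.5), where $R$ has Lévy measure $\nu|_{\{|y|\le x\}}$;
- i.i.d. variables $J_k$ with law $\lambda^{-1}\nu|_{\{|y|>x\}}+(1-\bar\nu(x)/\lambda)\delta_0$.

Then $L_t=R_t+\sum_{T_k\le t}J_k$ has the law of the driver. Construct $W'$ from $(W,\tau)$ by Lemma 4.2. It is a Brownian motion independent of $\mathcal T$, $\sigma_0$ and $(J_k)$. Define

$$\xi_i=A_i+Z_i,\qquad A_i=\sum_kJ_k1_{\{T'_k=i/n\}},\qquad Z_i=\sqrt v\,\big(W'_{i/n}-W'_{(i-1)/n}\big).\tag{4.6}$$

Given $\mathcal T$ and $\sigma_0$, the $2n$ variables $A_i,Z_i$ are independent and symmetric. Moreover,

$$\sum_iE[A_i^2\mid\mathcal T]\le\#N'/\lambda=O_P(1).\tag{4.7}$$

**Proposition 4.3.** Let $d_n\to0$, $1/n\le x=x_n\to0$ and $\psi(x)\le\lambda$. Then the recursion (1.1) with the innovations (4.6) satisfies $\rho_n=O_P(d_n+x\log^2n)$.

*Proof.* We work on the $\mathcal T$-measurable event on which the matching has its defining properties.

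*Step 1: the driver.* The large-jump parts of $L^n$ and $L\circ\tau$ coincide. By (4.5) and $v/x^2\le n$, we have $\|R-\sqrt vW\|=O_P(x\log n)$. Since $\sqrt v\le x\sqrt\lambda$, Lemma 4.2 gives

$$\|L^n-L\circ\tau\|=O_P(x\log^2n).\tag{4.8}$$

*Step 2: the volatility.* Write $g(\xi_i)=g(A_i)+g(Z_i)+r_i$. The partial sums of the $g(A_i)$ form the jump part of $\bar H\circ\tau$. Each $g(Z_i)$ has mean $\varphi(1+\gamma^2)v/n+O(n^{-2})$ and variance $O(v^2/n^2)$.

As $g(0)=0$ and $g'$ is Lipschitz, we have $|r_i|\le C|A_iZ_i|$. By (4.7), the conditional variances of the $r_i$ given $\mathcal T$ sum to $O_P(v/n)$.

The means of the $r_i$ need more care, because $g''$ jumps at zero when $\gamma>0$. By symmetry, $g$ may be replaced in $E[r_i\mid\mathcal T]$ by its even part

$$\tilde g(y)=\tfrac12\log\big(1+\varphi(1-\gamma)^2y^2\big)+\tfrac12\log\big(1+\varphi(1+\gamma)^2y^2\big),$$

which has a bounded fourth derivative. Taking central second differences at zero with steps $a$ and $z$ gives

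$$\Big|\tfrac12\big(\tilde g(a+z)+\tilde g(a-z)\big)-\tilde g(a)-\tilde g(z)\Big|\le Ca^2z^2.$$

Thus $\sum_i|E[r_i\mid\mathcal T]|=O_P(1/n)$. Kolmogorov's inequality, applied conditionally on $\mathcal T$, now yields

$$\|H^n-\bar H\circ\tau\|=O_P\big(d_n+1/n+\sqrt{v/n}\big)=O_P(d_n+x).$$

Here we used $v\le x^2\lambda\le x^2n$. By Lemma 2.1(c), the process $S:=\bar\sigma\circ\tau$ satisfies

$$\|\sigma_n-S\|=O_P(d_n+x).\tag{4.9}$$

*Step 3: the price.* Since $\bar\sigma$ has finite variation, $\bar G_t=\bar\sigma_tL_t-\int_{(0,t]}L\,d\bar\sigma$ pathwise. Put $D=L^n-L\circ\tau$ and $\beta_i=(\sigma_n-S)((i/n)-)$. Integration by parts gives

$$G_n(t)-\bar G_{\tau(t)}=\sum_{i\le nt}\beta_i\xi_i+S_tD_t-\int_{(0,t]}D\,dS.$$

By Lemma 2.1(a) and (4.8), the last two terms are $O_P(x\log^2n)$, uniformly in $t$.

The variable $\beta_i$ is a function of $\mathcal T$, $\sigma_0$ and $(A_j,Z_j)_{j<i}$, because $\bar\sigma$ does not involve the small jumps. So the first sum is a locally square integrable martingale in the filtration generated by these variables. By (4.7) and (4.9), its predictable quadratic variation is $O_P((d_n+x)^2)$. Hence

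$$\|G_n-\bar G\circ\tau\|=O_P(d_n+x\log^2n).$$

Lemma 2.2 replaces $(\bar\sigma,\bar G)$ by $(\sigma,G)$, and Lemma 2.1(a) allows us to pass to the squared volatilities. ∎

This leads to the main upper bound.

**Theorem 4.4.** Assume (U$_\alpha$) for some $\alpha\in(0,2]$, and put $\kappa=\min\{1,4/(3\alpha+2)\}$. On an extension of the probability space there are GJR-GARCH processes (1.1) on the grids $t_i=i/n$ with the following properties.

(a) One sequence has i.i.d. symmetric innovations of variance $1/n$, independent of $\sigma_0$, and satisfies
$$\rho_n=O_P(n^{-\kappa}\log^2n).$$

(b) Another has innovations that are symmetric martingale differences, with no normalisation of their conditional variances, and satisfies
$$\rho_n=O_P(n^{-\min\{1,1/\alpha\}}\log^2n).$$

*Proof.* We have $\psi(x)=x^{-2}\int_0^x2u\bar\nu(u)\,du$. This is $O(x^{-\alpha})$ if $\alpha<2$, and it is always $o(x^{-2})$. Condition (U$_\alpha$) is preserved when $\alpha$ increases.

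(a) We may assume $\alpha\ge2/3$. Take $x=n^{-\kappa}$ and $\lambda=\max\{n^{2/3},\psi(x)\}$. Then $\lambda\le Cn^{\alpha\kappa}$ and $\lambda=o(n)$. Lemma 4.1(a) gives $d_n\le Cn^{-\kappa}\log n$, and Proposition 4.3 gives the rate. Since $N'$ is a Bernoulli set, the $\xi_i$ are i.i.d. with law

$$\Big(\tfrac1n\,\nu|_{\{|y|>x\}}+\big(1-\tfrac{\bar\nu(x)}n\big)\delta_0\Big)*\mathcal N\big(0,v(x)/n\big).$$

This law is symmetric and has variance $1/n$.

(b) We may assume $\alpha\ge1$. Take $\lambda=n/2$ and $x=C_1n^{-1/\alpha}$, with $C_1\ge1$ so large that $\psi(x)\le\lambda$ for large $n$. Apply Lemma 4.1(b) and Proposition 4.3. The innovations are independent and symmetric given $\mathcal T$, so they are martingale differences.

In both parts, regular conditional distributions given $(L,\sigma_0)$ transfer the constructions for all $n$ to one extension of the original space. ∎

**Remark 4.5.** (1) Since (U$_2$) always holds, every driver considered here admits an approximation with i.i.d. innovations and error $O_P(n^{-1/2}\log^2n)$. The first jump scheme has no universal polynomial rate. For $\nu(dy)=c|y|^{-3}(\log|y|)^{-2}1_{\{|y|<1/2\}}dy$, its threshold satisfies $m_n\ge n^{-1/2}$ for large $n$. Then $v(m_n)\ge c/\log n$, and by Proposition 3.1 its error is at least of order $(\log n)^{-1/2}$.

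(2) Under (U$_\alpha$) and (L$_\alpha$), Theorem 4.4(a) improves on the first jump scheme by a power of $n$ for every $\alpha\in(2/5,2)$.

(3) Theorems 3.3 and 4.4 also hold for the Skorokhod distance between the random walk $L^n$ and $L$. In that case (3.4) is immediate, and the upper bound is (4.8) together with $\|\tau-\mathrm{id}\|\le d_n$.

## 5 Conclusion

For the drivers (2.2), and hence in the worst case over (U$_\alpha$) with $0<\alpha<2$, the best exponent for approximations with independent innovations is exactly $\min\{1,4/(3\alpha+2)\}$. No deterministic grid, parameter choice or volatility recursion improves it. It is attained, up to a factor $\log^2n$, by the recursion of [4] with different innovations. For $\alpha>2/3$, dependent innovations give the strictly larger exponent $\min\{1,1/\alpha\}$, which is optimal under (U$_\alpha$) and (L$_\alpha$). The loss is therefore caused by independence.

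Three questions remain open. We have not removed the factor $\log^2n$. Our couplings anticipate the driver, and we have not determined the best rate for adapted ones. Finally, for drivers without gaps and $\alpha>2/3$, such as the normal inverse Gaussian process, our results only place the best exponent for independent innovations between $4/(3\alpha+2)$ and $\min\{1,1/\alpha\}$.
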